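# On Scale Curves with Unknown Convex Contours: The Minimax Rate in Dimensions Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum volume scale curve records the least volume that holds probability $p$. For unimodal elliptical distributions it has a root-$n$ theory with uniform confidence bands. We study the case in which the density contours are known only to be convex. In dimension $d\ge4$, over such densities with a fixed bound on their height and on one moment, the minimax rate on compact subintervals of $(0,1)$ is exactly
$$n^{-2/(d+1)}(\log n)^{-(d-1)/(d+1)}.$$
The minimum volume convex set does not attain this rate. We construct a sample curve that does, with corresponding uniform confidence bands. Assuming log-concavity improves the rate by at most a factor $\log n$. Moreover, for $d\ge4$, no estimator is root-$n$ consistent at every log-concave distribution.

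## 1. Introduction and Preliminaries

The dispersion of a distribution $F$ on $\mathbb R^d$ can be described by the amount of space needed to hold each fraction of its mass. The scale curve of Liu, Parelius and Singh (1999) displays this by plotting the volumes of central regions against their probabilities. Each depth function gives such a curve. The lowest possible curve comes from the contours of the density itself.

Wang and Serfling (2006) asked when a sample scale curve converges weakly, so as to support uniform confidence bands. For unimodal elliptical $F$ they obtained a Brownian bridge limit, using minimum volume ellipsoids and the theory of Einmahl and Mason (1992). They also indicated an extension to contours given by another specified norm. In both cases the contour shape is known up to finitely many parameters. Weak convergence of depth-based curves was taken up by Wang (2019). Outside the elliptical model, however, depth contours need not be density contours (Dutta, Ghosh and Chaudhuri, 2011), and then a different curve is being estimated.

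What remains of this theory when the contours are convex but otherwise unknown? For $d\ge4$ we show that root-$n$ convergence fails, whatever sample version is used. Under a height bound and a moment bound we find the rate that replaces it, including its logarithmic factor. Lower bounds are proved in Section 2. Section 3 constructs an optimal sample curve and confidence bands. Section 4 discusses related matters and open questions. First we define the curves and review what is known about estimating them.

**Formulation of the scale curve.** Write $|A|$ for volume and $B$ for the closed unit ball. For $F$ with density $f$, put
$$V_F(p)=\inf\{|A|:F(A)\ge p\},\qquad 0<p<1, \tag{1.1}$$
the infimum being over Borel sets. Call $f$ *unimodal* if all the sets $K_t(f)=\{f\ge t\}$, $t>0$, are closed and convex. Then (1.1) is attained by nested convex sets. For unimodal elliptical $F$ it is the curve $V_F^*$ of Wang and Serfling.

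The function $V_F$ is convex. Its inverse is $Q_F(v)=\sup\{F(A):|A|\le v\}$, which is continuous and increases strictly until it reaches 1. We shall also use the *excess mass* of Hartigan (1987) and Müller and Sawitzki (1991),
$$E_F(\lambda)=\int(f-\lambda)_+ .$$
Passing to the decreasing rearrangement of $f$ gives
$$Q_F(v)=\inf_{\lambda\ge0}\{E_F(\lambda)+\lambda v\}. \tag{1.2}$$

Fix $M\ge2+2/|B|$. Let $\mathcal U$ be the class of distributions with a unimodal density satisfying
$$f\le M,\qquad \mathbb E\|X\|^{1/M}\le M .$$
Every bounded unimodal density with a finite moment of some positive order belongs to such a class. No smoothness is assumed. Throughout,
$$L=\log n,\qquad \gamma=\frac2{d+1},\qquad r_n=\frac1L\Big(\frac Ln\Big)^{\gamma}.$$
Our main result, Corollary 3.1, is that for $d\ge4$ and $0<p_0\le p_1<1$,
$$\inf_{\widehat V}\ \sup_{F\in\mathcal U}\ \mathbb E_F\sup_{p_0\le p\le p_1}|\widehat V(p)-V_F(p)|\ \asymp\ r_n . \tag{1.3}$$
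The infimum is over all estimators, possibly randomized, based on $n$ independent observations.

**Sample versions, and earlier work.** The natural sample curve is
$$V_n(p)=\inf\{|A|:F_n(A)\ge p,\ A\text{ convex}\}, \tag{1.4}$$
where $F_n$ is the empirical distribution; see Polonik (1997). For $d\ge4$ and bounded densities of compact support, bracketing bounds for convex sets (Dudley, 1999) give it the rate $n^{-\gamma}$.

This slow rate need not reflect the difficulty of the problem. The convex hull of a uniform sample from a ball also misses a volume of order $n^{-\gamma}$. Yet Baldin and Reiß (2016), working in a Poisson model, remove this bias and estimate the volume of an arbitrary convex body faster than $n^{-1/2}$, in every dimension. By (1.3), the corresponding gain for the scale curve is exactly a factor $(\log n)^{1-\gamma}$.

We use polynomial approximation and priors with matching moments. This approach to nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Jiao, Han and Weissman (2018). Butucea, Mougeot and Tribouley (2007) applied related ideas to the excess mass of smooth densities. Perturbation of a ball on small caps is also a standard device, used for log-concave density estimation by Kim and Samworth (2016).

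Two further steps are needed here. The cells on which polynomials are estimated must follow an unknown contour, and must come with reliable bounds on $f$ (Lemma 3.1). Also, $f$ need not be nearly constant on these cells. We therefore estimate the components of different degrees at different spatial resolutions (Lemma 3.2).

Unless stated otherwise, $d\ge4$ and $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$. In Section 3 they depend only on $d$ and $M$, and in Corollary 3.1 also on $p_0,p_1$.

## 2. Lower bounds for arbitrary sample scale curves

Section 2.1 constructs distributions that the data cannot distinguish but whose scale curves differ. Section 2.2 derives minimax bounds, and then a bound at a single fixed distribution.

**2.1. Perturbing a contour.** For continuous $\Phi$ on $[-1,1]$, let $e_k(\Phi)$ be its uniform distance from the polynomials of degree at most $k$. We use the classical bounds of Bernstein and Jackson (see DeVore and Lorentz, 1993): for $k\ge3$,
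$$e_k(|\theta|)\ge \frac ck,\qquad e_k(\theta|\theta|)\ge \frac c{k^2},\qquad e_k(\Phi)\le \frac{C\,\mathrm{Lip}(\Phi'')}{k^3}. \tag{2.1}$$
The first two can be checked directly. If $a_m$ are the Fourier coefficients of $\Phi(\sin t)$, integration against a modulated Fejér kernel gives
$$e_k(\Phi)\ge\Big|\sum_{|j|<k}(1-|j|/k)\,a_{2k+j}\Big|.$$
For $|\theta|$ the nonzero coefficients are $-2/(\pi(m^2-1))$, $m$ even. For $\theta|\theta|$ they are $4i/(\pi m(m^2-4))$, $m$ odd.

By the Hahn–Banach theorem, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and
$$\int\Phi\,d\nu_1-\int\Phi\,d\nu_0=2e_k(\Phi). \tag{2.2}$$

**Lemma 2.1.** *Fix $p\in(0,1)$. Let $B_0$ be a closed ball, and let $g$ be a bounded, upper semicontinuous, log-concave function with $\int_{B_0}g=1$. Let $\lambda>0$ satisfy $\int_{B_0\cap\{g\ge\lambda\}}g=p$. Suppose that*

(i) *for some $\lambda'>\lambda$ and $e\in\partial B_0$, we have $g\ge\lambda'$ at all points of $B_0$ near $e$;*

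(ii) *$g$ is affine and nonconstant near an interior point of $B_0$ at which $g=\lambda$.*

*Put $\delta=(L/n)^\gamma$. For $s=1,2$ there are $c>0$, numbers $c_n\to1$, and families $\mathcal F_n^s$ of densities with the following properties. Their members are unimodal for $s=1$ and log-concave for $s=2$. Each member is at most $c_ng\mathbf 1_{B_0}$, with equality except within distance $O(\delta)$ of $\partial B_0$. For large $n$, every estimator $T$ satisfies*
$$\mathbb P_F\big(|T-V_F(p)|>c\,\delta L^{-s}\big)\ge\tfrac13\quad\text{for some }F\in\mathcal F_n^s .$$

**Proof.** After a change of location and scale, $B_0=B$. Choose $3\sqrt\delta$-separated unit vectors $e_1,\dots,e_{2S}$ near $e$, with $S\asymp\delta^{-(d-1)/2}$. The densities will be
$$f_\theta=c_n\min(g,h_\theta)\mathbf 1_B,\qquad \theta\in[-1,1]^S .$$
The coordinate $\theta_i$ will act only on a cell $Z_i$. The cells will be disjoint and of volume $O(\delta^{(d+1)/2})=O(L/n)$. On $Z_i$ the function $h_\theta$ will be affine in $\theta_i$, at most $g$, and of integral independent of $\theta_i$. Thus the normalizing constant $c_n$ does not depend on $\theta$. Put
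$$\Phi(\theta_i)=\int_{Z_i}(h_\theta-\lambda)_+ .$$
This function will be the same for all $i$, and we shall arrange that
$$e_k(\Phi)\ge c\,\delta^{(d+1)/2}k^{-s}\quad\text{for large }k. \tag{2.3}$$
In both constructions $\varepsilon>0$ is a small constant.

*The case $s=1$.* The caps $C_j=\{x\in B:\langle x,e_j\rangle>1-\delta\}$ are disjoint. Let $Z_i=C_{2i-1}\cup C_{2i}$. Set $h_\theta=\lambda+\varepsilon\theta_i$ on $C_{2i}$, $h_\theta=\lambda/2-\varepsilon\theta_i$ on $C_{2i-1}$, and $h_\theta=\infty$ off the caps. Each upper level set of $h_\theta$ in $B$ is the ball with some caps removed, so it is closed and convex. Hence $f_\theta$ is unimodal. Since $\Phi(\theta_i)=\varepsilon|C_1|(\theta_i)_+$, (2.3) follows from (2.1).

*The case $s=2$.* Put
$$z=\frac{1-\|x\|^2}{\delta},\qquad H(z)=\lambda\min(z^{1/2},z^{1/3}).$$
Choose $0<\zeta<1/4$ with $H(1+4\zeta)<\lambda'$. Let $\psi$ and $\chi$ be smooth functions with values in $[0,1]$. We take $\psi$ supported in $|z-1|\le\zeta$ and equal to 1 on $|z-1|\le\zeta/2$. We take $\chi$ supported in $(-1,1)$ and equal to 1 near 0. With $\omega=x/\|x\|$ and $\chi_i(\omega)=\chi(\|\omega-e_i\|^2/\delta)$, define
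$$b_i(x)=\chi_i(\omega)\,[\psi(z)-\alpha\psi(z-3\zeta)],\qquad h_\theta=H(z)+\varepsilon\sum_{i\le S}\theta_ib_i .$$
Here $\alpha=1+o(1)$ is chosen to make $\int b_i=0$. Let $Z_i$ be the support of $b_i$.

The function $H(z)$ is concave in $x\in B$. Put $J=\delta^{-1}I+\delta^{-2}xx'$. Where $1/2<z<2$, differentiation gives
$$\nabla^2[H(z)]\preceq-cJ,\qquad -CJ\preceq\nabla^2b_i\preceq CJ,$$
the first in the sense of distributions. So for small $\varepsilon$, $h_\theta$ is concave and nonnegative on $B$, and $f_\theta$ is log-concave. Also $h_\theta\ge g$ once $z$ exceeds a constant.

Where $|z-1|>\zeta/2$, the sign of $h_\theta-\lambda$ does not depend on $\theta$. In polar coordinates, $\Phi(\theta_i)$ is therefore an affine function plus
$$\delta\int_{\chi_i>0}G(\varepsilon\theta_i\chi_i(\omega))\,d\omega,$$
where
$$G(y)=\frac12\int_{|z-1|\le\zeta/2}(H(z)+y-\lambda)_+(1-\delta z)^{d/2-1}dz .$$
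For small $y\ne0$ we have $G''(y)=(1-\delta z)^{d/2-1}/(2H'(z))$, with $H(z)=\lambda-y$. This is Lipschitz on each side of 0, uniformly in $\delta$. At 0 it has a jump whose size tends to $1/(2\lambda)$.

It follows that $\delta^{-(d+1)/2}\Phi$ is the sum of $a\,\theta_i|\theta_i|$, with $|a|\ge c$, and a function whose second derivative is uniformly Lipschitz. Again (2.1) gives (2.3).

*Reduction to excess mass.* In both cases $c_n=1+O(\delta)$. Put $\lambda_n=c_n\lambda$ and $K=\{f_\theta\ge\lambda_n\}$. For every $A$ with $F_\theta(A)=p$,
$$\lambda_n|A|=p-E_{F_\theta}(\lambda_n)+\int_{A\triangle K}|f_\theta-\lambda_n| .$$
Now $F_\theta(K)=p+O(\delta)$. By (ii), we can adjust the mass to $p$ by adding or removing a piece of a slab of width $O(\delta)$, on which $f_\theta=\lambda_n+O(\delta)$. The last integral is then $O(\delta^2)$. Hence, uniformly in $\theta$,
$$V_{F_\theta}(p)=\text{const}-\lambda^{-1}\sum_i\Phi(\theta_i)+O(\delta^2), \tag{2.4}$$
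where the constant does not depend on $\theta$.

*The testing argument.* Take $k=\lceil C'L\rceil$ with $C'$ large. Draw the $\theta_i$ independently, either all from $\nu_0$ or all from $\nu_1$, as in (2.2). The two means of $\sum_i\Phi(\theta_i)$ differ by at least $c\delta L^{-s}$. The standard deviations are $O(\sqrt S\,L/n)$. Both this quantity and $\delta^2$ are $o(\delta L^{-2})$. By (2.4), under the two priors $V_{F_\theta}(p)$ concentrates at two values at least $c\delta L^{-s}$ apart.

The likelihood is a polynomial in $\theta_i$ whose degree is at most the number of observations in $Z_i$. So the two mixture likelihoods agree whenever no cell has more than $k$ observations. For every $\theta$, the complementary event has probability at most $S(CL/k)^k\to0$. The total variation distance between the mixtures thus tends to 0.

Consider the test that chooses whichever of the two values is nearer to $T$. Its average error probability is at least $1/2-o(1)$. The assertion follows after reducing $c$. □

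**2.2. Minimax and fixed-distribution bounds.** For every $p$, the lemma applies to $B_0=B$ and
$$g=f_0=|B|^{-1}(1+x_1/2)\mathbf 1_B .$$
The resulting families lie in $\mathcal U$ for large $n$. Since $\delta/L=r_n$, we obtain

**Theorem 2.1 (Minimax lower bounds).** *Let $d\ge4$ and $0<p<1$. There is $c>0$ such that, for large $n$ and every estimator $T$,*
$$\sup_{F\in\mathcal U}\mathbb P_F\big(|T-V_F(p)|>c\,r_n\big)\ge\tfrac13 .$$
*The same holds over the log-concave members of $\mathcal U$, with $r_n/\log n$ in place of $r_n$.*

The unfavorable distribution here changes with $n$, while weak convergence concerns a fixed $F$. The next result covers that case.

**Theorem 2.2 (Failure of root-$n$ convergence).** *Let $d\ge4$ and $0<p<1$. For every sequence of estimators $T_n$ there is a log-concave $F$, supported in $B$, for which*
$$n^{2/(d+1)}(\log n)^2\,\big(T_n-V_F(p)\big)$$
*is not tight. In particular, $n^{1/2}(T_n-V_F(p))$ does not converge in distribution.*

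**Proof.** Let $\lambda$ be the level corresponding to $p$ for $f_0$. Choose disjoint open balls $O_1,O_2,\dots$ centered on $\partial B$, such that $f_0\ge\lambda'>\lambda$ on each $O_j\cap B$. We construct log-concave densities $f_j$, supported in $B$ and proportional to $f_0$ outside $O_1\cup\dots\cup O_j$. All of them will lie in a small fixed $L^1$ neighborhood of $f_0$.

Given $f_{j-1}$, take a ball $B_j$ of radius 2 whose interior contains all of $B$ except a small lens inside $O_j$. Let $g$ be the multiple of $f_{j-1}$ with integral 1 over $B_j$. A log-concave function has no plateau strictly between 0 and its maximum. So $g$ has a level corresponding to $p$, and this level is close to $\lambda$.

Condition (ii) of Lemma 2.1 holds away from the $O_i$. Condition (i) holds at a point of $\partial B_j$ interior to $B$. Since $n^\gamma L^2\cdot\delta L^{-2}\to\infty$, the lemma gives $n_j>n_{j-1}$ and a log-concave $f_j$ such that, at $n=n_j$,
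$$\mathbb P_{F_j}\big(n^\gamma L^2|T_n-V_{F_j}(p)|>2j\big)\ge\tfrac13 . \tag{2.5}$$
Taking the lens small and $n_j$ large makes $\|f_j-f_{j-1}\|_1$ as small as we wish. It also makes $f_j$ proportional to $f_{j-1}$ outside $O_j$.

Both $V_F(p)$ and the law of a sample of fixed size are continuous in the $L^1$ distance. Thus (2.5), with $j$ and $1/4$ replacing $2j$ and $1/3$, holds throughout an $L^1$ neighborhood of $f_j$. Make the successive steps so small that $f_j$ converges to a density lying in all these neighborhoods. The limit is log-concave and has the required property. □

## 3. A rate-optimal sample scale curve

We estimate $E_F(\lambda)$ and then use (1.2). Where the sign of $f-\lambda$ is known, the excess mass is linear in $F$. Section 3.1 shows that a pilot estimate settles this sign, or bounds $|f-\lambda|$, outside a small union of *boxes*, by which we mean parallelepipeds. Section 3.2 treats the boxes. Section 3.3 assembles the curve and its confidence bands.

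**3.1. Locating the contours.** Call densities $f,g$ *$\kappa$-close* if their distributions satisfy $|F(S)^{1/2}-G(S)^{1/2}|\le\kappa$ for every ellipsoid $S$. Part (a) below is a variant of the cap coverings of Bárány and Larman (1988). Part (b) requires a comparison across many levels.

**Lemma 3.1.** *Let $g$ be a unimodal density, let $0\le s<t$, and suppose*
$$w:=\frac{t\kappa^2}{(t-s)^2}\le\frac1t .$$
*Put $D=K_{(s+t)/2}(g)$. There is a union $\mathcal B$ of at most $C(tw)^{\gamma-1}$ boxes of volume $w$, depending only on $g,\kappa,s,t$, such that every unimodal $f$ that is $\kappa$-close to $g$ satisfies*

(a) *$f\ge s$ on $D\setminus\mathcal B$;*

(b) *$|K_t(f)\setminus(D\cup\mathcal B)|\le Cw$.*

**Proof.** By John's theorem, a convex body contains an ellipsoid whose concentric $d$-fold dilate contains the body. Applying closeness to this ellipsoid gives the following, for $0<u\le t$ and $\varepsilon>0$.

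(P1) If one of $f,g$ is at least $u$ on a convex set, and the other is at most $u-\varepsilon(t-s)$ there, then the set has volume at most $4d^dw/\varepsilon^2$.

A unimodal function that is below a given level at $x$ is below it on a halfspace containing $x$. So (P1) implies:

(P2) If one of $f,g$ is at least $u$ on a convex set symmetric about $x$, of volume greater than $8d^dw/\varepsilon^2$, then the other is at least $u-\varepsilon(t-s)$ at $x$.

*Step 1: coordinates.* Let $K_*$ be a level set of $g$, at a level at least $t/2$, with $|K_*|\ge C_0w$. Choose affine coordinates in which $B\subset K_*\subset dB$, leaving the values of $f$ and $g$ unchanged. Define $\rho$ so that the volume $w$ becomes $\rho^{d+1}$. Then (P1) and (P2) hold with $\rho^{d+1}$ in place of $w$.

By taking $C_0$ large we may assume that $\rho$ is below any given constant. Since originally $|K_*|\le2/t$,
$$\rho^{1-d}\le C(tw)^{\gamma-1}. \tag{3.1}$$
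Put $R=3d^2$. Let $\{\theta_i\}$ be a maximal $\rho$-separated set of unit vectors; it has $O(\rho^{1-d})$ elements. Define
$$\Gamma_i=\{r\theta:\ \tfrac12\le r\le R,\ \|\theta\|=1,\ \|\theta-\theta_i\|\le\rho\}.$$

*Step 2: a contour is flat on average.* Let $K=K_u(g)\supset B$ with $u\le t$. Let $N$ be its gauge, so that $K=\{N\le1\}$. Choose a linear function $\ell_i\le N$ with $\ell_i(\theta_i)=N(\theta_i)$; then $\|\ell_i\|\le1$. Let $\beta_i$ be the maximum of $N-\ell_i$ on $\theta_i+5\rho B$. We claim that
$$\sum_i\beta_i\le C\rho^{3-d}. \tag{3.2}$$

Let $m_i(r)$ be the mean of $N-\ell_i$ on the sphere of radius $r$ about $\theta_i$. This function is convex and nonnegative, and $m_i(0)=0$. The sub-mean-value inequality and the divergence theorem give
$$\beta_i\le2^dm_i(10\rho)\le C\rho\,m_i'(10\rho)\le C\rho^{2-d}\,\mu(\theta_i+10\rho B),$$
where the measure $\mu$ is the Laplacian of $N$. By homogeneity, $\mu(rB)=r^{d-1}\int_{\partial B}N$, and $N\le1$ on $\partial B$. The balls $\theta_i+10\rho B$ have bounded overlap and lie in an annulus of $\mu$-measure $O(\rho)$. This proves (3.2).

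Homogeneity also gives
$$0\le N-\ell_i\le R\beta_i\quad\text{on }\Gamma_i+2\rho B. \tag{3.3}$$
Finally, $\Gamma_i$ lies within $R\rho$ of the line through $0$ and $\theta_i$. So we have:

(P3) If $N(\theta_i)\ge1/(2R)$, the set $\{x\in\Gamma_i:|\ell_i(x)-1|\le h\}$ is covered by $C(1+h/\rho^2)$ boxes of volume $\rho^{d+1}$.

*Step 3: a disc on which $f$ is large.* Let $A$ be a large constant, suppose $A\varepsilon^{-2}\rho\le1$, and put
$$b=A\varepsilon^{-2}\rho^2+R\beta_i .$$
Let $z\in\Gamma_i$ with $N(z)\le1-b$, and consider the disc $Z=\{z+y:\|y\|\le\rho,\ \ell_i(y)=0\}$. Then
$$Z\subset K,\qquad f\ge u-\varepsilon(t-s)\ \text{ on }Z. \tag{3.4}$$
Indeed, the symmetric set $P=\{y:\|y\|\le\rho,\ |\ell_i(y)|\le A\varepsilon^{-2}\rho^2\}$ has volume at least $cA\varepsilon^{-2}\rho^{d+1}$. By (3.3), $Z+P\subset K$. Now apply (P2).

*Step 4: proof of (a).* If $|D|<C_0w$, a bounded number of boxes of volume $w$ covers $D$, and we are done. Otherwise take $K_*=K=D$ and $\varepsilon=1/2$.

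Suppose $x\in D$ and $f(x)<s$. Then $\|x\|\ge1/2$, since otherwise (P2) applies to $x+B/2$. So $x\in\Gamma_i$ for some $i$, and (3.4) forces $N(x)>1-b$. By (3.3), $|\ell_i(x)-1|\le C(\rho^2+\beta_i)$. Since $N(\theta_i)\ge1/d$, (P3), (3.2) and (3.1) give the required covering of all such $x$.

*Step 5: proof of (b).* Take $K_*=K_{(s+3t)/4}(g)$. We may assume $|K_t(f)|\ge(2d)^dC_0w$, since otherwise (b) is immediate. By (P2), the concentric half-size copy of the John ellipsoid of $K_t(f)$ lies in $K_*$. Thus $|K_*|\ge C_0w$, and in the coordinates of Step 1 we have $K_t(f)\subset RB$.

Define
$$\varepsilon_j=\frac1{16(j+1)^2},\qquad u_0=\frac{s+t}2,\qquad u_{j+1}=u_j+2\varepsilon_j(t-s).$$
All the sets $K_{u_j}(g)$ contain $K_*$. Denote the corresponding objects of Step 2 by $N_j,\ell_{ji},\beta_{ji}$.

Let $x\in K_t(f)\setminus D$. Then $x\in\Gamma_i$ for some $i$. Put $h_j=N_j(x)-1$, so that $0<h_0\le h_1\le\dots\le R$. We claim that, for $j\le\lceil\log_2\rho^{-2}\rceil$,
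$$h_j\le\tfrac12h_{j+1}+Cb_j,\qquad b_j=A\varepsilon_j^{-2}\rho^2+R\beta_{j+1,i}. \tag{3.5}$$
For these $j$ we have $A\varepsilon_j^{-2}\rho\le1$, because $\rho$ is small. If $b_j>1/4$, the claim follows from $h_j\le R$.

Suppose then that $b_j\le1/4$, and put
$$H=h_{j+1}+b_j,\qquad z=\frac{1-b_j}{1+h_{j+1}}\,x .$$
Since $N_{j+1}(x)\le\|x\|$, we have $z\in\Gamma_i$. Step 3, at level $u_{j+1}$, gives a disc $Z$ centered at $z$. As $f(x)\ge t$, unimodality yields
$$f\ge u_j+\varepsilon_j(t-s)\quad\text{on the cone }\operatorname{conv}(\{x\}\cup Z).$$
By (3.3), $\ell_{j+1,i}(x)\ge N_{j+1}(x)/2$, so $\ell_{j+1,i}(x-z)\ge H/2$. The cone therefore has volume at least $c\rho^{d-1}H$.

Next we show that the tip of this cone lies outside $K_{u_j}(g)$. Let $\ell\le N_j$ be linear with $\ell(x)=1+h_j$. Then $\ell(z)\ge1-H$. Also $\ell\le1$ on $Z$, because $Z\subset K_{u_j}(g)$. By the symmetry of $Z$ about $z$, it follows that $\ell\ge1-2H$ on $Z$. For $y\in Z$ and $0\le\tau\le h_j/(4H)$,
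$$\ell((1-\tau)x+\tau y)\ge1+(1-\tau)h_j-2\tau H>1 .$$
So $g<u_j$ on this tip, and (P1) gives
$$(h_j/H)^d\rho^{d-1}H\le C\varepsilon_j^{-2}\rho^{d+1}.$$
Thus $h_j^d\le Cb_jH^{d-1}$, and Young's inequality gives (3.5).

Iterating (3.5) and using (3.3), we find
$$|\ell_{0i}(x)-1|\le C\Big(\rho^2+\sum_{j\ge0}2^{-j}\beta_{ji}\Big).$$
The right side does not depend on $f$. Moreover $N_0(\theta_i)\ge1/R-\rho\ge1/(2R)$, since $N_0(x)>1$. Now (P3), (3.2) and (3.1) again give the required covering. Let $\mathcal B$ be the union of the two coverings. □

**3.2. Estimation on the boxes.** Put $\eta=1/50$.

**Lemma 3.2.** *Let the Borel set $R$ be covered by boxes of volume $w$, whose volumes sum to $U$. Suppose*
$$0\le a<\lambda\le\frac{a+b}2,\qquad nw(b-a)^2\ge8bL,$$
*and put $\sigma=\sqrt{(\lambda-a)(b-\lambda)}$. There is a statistic $T$ of a Poisson process with intensity $nf/4$ such that, for every unimodal $f$ with $f\ge a$ on $R$,*
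$$\Big|T-\int_R(\lambda-f)_+\Big|\le\frac{C\sigma U}{L}+CL^2n^{2\eta}\Big(\int_R(f-b)_++\sigma\sqrt{wU}\Big)$$
*with probability at least $1-2Le^{-L^2/2}$.*

**Proof.** *Decomposition by degree.* Let $\phi(y)=(\lambda-y)_+$. Write $\|\cdot\|_*$ for the sum of the supremum norm and the total variation on $[a,b]$.

The substitution $y=a+(b-a)\sin^2(\vartheta/2)$ turns $\phi$ into an even periodic function. Its derivative is bounded by $\sigma$ and has variation $4\sigma$ over a period. Convolve this function with a Jackson kernel, that is, a nonnegative even trigonometric polynomial of degree at most $k$, with integral 1 and first absolute moment $O(1/k)$. This gives a polynomial $\phi_k(y)$ of degree at most $k$ with
$$\|\phi-\phi_k\|_*\le C\sigma/k .$$

Let $k_*\le L$ be a power of 2, to be chosen below, and let $k$ run through $1,2,4,\dots,k_*$. Put $\psi_1=\phi_1$ and $\psi_k=\phi_k-\phi_{k/2}$ for $k>1$. Then
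$$\sum_k\psi_k=\phi_{k_*},\qquad \|\psi_k\|_*\le C\sigma/k .$$

*A resolution for each degree.* For given $k$, put $q=(k_*/k)^2$ and divide each box into $q^d$ congruent subboxes. Assign each point of $R$ to the first subbox containing it. This partitions $R$ into sets $W$. Discard those with $|W|<w/q^{d+1}$; their total volume is at most $U/q$. Sums over $W$ below refer to the remaining sets.

Let $\bar f=\min(f,b)$, and write $f_W,\bar f_W$ for averages over $W$. For $x\in W$, the difference $|\psi_k(\bar f(x))-\psi_k(\bar f_W)|$ is at most the integral of $|\psi_k'(t)|$ over those $t\in[a,b]$ for which $\partial K_t(f)$ meets the subbox of $W$. The boundary of a convex set meets at most $Cq^{d-1}$ subboxes of any one box. Therefore
$$\Big|\int_R\psi_k(\bar f)-\sum_W|W|\,\psi_k(\bar f_W)\Big|\le\frac{CU\|\psi_k\|_*}{q}\le\frac{C\sigma Uk}{k_*^2}.$$
Summing over $k$, and using $\phi(\bar f)=\phi(f)$, we get
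$$\Big|\int_R\phi(f)-\sum_k\sum_W|W|\,\psi_k(\bar f_W)\Big|\le\frac{C\sigma U}{k_*}. \tag{3.6}$$

*Estimation of the polynomials.* The number $N_W$ of points in $W$ is Poisson with mean $\mu y$, where $\mu=n|W|/4$ and $y=f_W$. In $\psi_k(y)$, replace each power $y^l$ by $N_W(N_W-1)\cdots(N_W-l+1)/\mu^l$. This gives an unbiased estimator $Y_W$ of $\psi_k(y)$. From the identity
$$\mathbb E\big[(1+\alpha/\mu)^{N_W}(1+\alpha'/\mu)^{N_W}\big]=e^{y(\alpha+\alpha')+y\alpha\alpha'/\mu}$$
we obtain
$$\mathbb EY_W^2=\sum_{l=0}^k\frac{\psi_k^{(l)}(y)^2}{l!}\Big(\frac y\mu\Big)^l .$$

Suppose $a\le y\le2b-a$. At complex points within $2(b-a)$ of $[a,b]$, a polynomial of degree $k$ is at most $C^k$ times its maximum on $[a,b]$. So Cauchy's estimate gives $|\psi_k^{(l)}(y)|\le C^k\sigma\,l!/(b-a)^l$.

By hypothesis, $y/(\mu(b-a)^2)\le q^{d+1}/L$. We also have $l!\le L^l$, $q^k\le e^{k_*}$ and $\sigma\le b-a$. Hence, for a constant $C_1\ge e$ depending only on $d$,
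$$\mathbb EY_W^2\le C_1^{k_*}\sigma^2,\qquad |\psi_k'(y)|\le C_1^{k_*}.$$
Choose $k_*$ as the largest power of 2 with $C_1^{k_*}\le n^\eta$. Then $cL\le k_*\le L$. Let $\widetilde Y_W$ be $Y_W$ truncated at $\pm n^{2\eta}\sigma$, and define
$$T=\sum_k\sum_W|W|\,\widetilde Y_W .$$

If $f_W\le2b-a$, truncation changes the mean by at most $n^{-\eta}\sigma$, and $|\psi_k(f_W)-\psi_k(\bar f_W)|\le n^\eta(f_W-\bar f_W)$. If $f_W>2b-a$, then $f_W-\bar f_W\ge\sigma$. In either case
$$|\mathbb E\widetilde Y_W-\psi_k(\bar f_W)|\le n^{-\eta}\sigma+Cn^{2\eta}(f_W-\bar f_W).$$
There are at most $L$ values of $k$. With (3.6), the bias of $T$ is therefore at most
$$C\sigma U/L+CLn^{2\eta}\int_R(f-b)_+ .$$

For fixed $k$ the $\widetilde Y_W$ are independent, and $\sum_W|W|^2\le wU$. By Hoeffding's inequality, the inner sum in $T$ deviates from its mean by more than $Ln^{2\eta}\sigma\sqrt{wU}$ with probability at most $2e^{-L^2/2}$. A union bound over $k$ completes the proof. □

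**3.3. Uniform convergence and confidence bands.** We first measure error on the probability scale, by $Q_F(\widehat V(p))-p$. Where $V_F$ is differentiable, this agrees to first order with the normalized error $(\widehat V(p)-V_F(p))/V_F'(p)$ used by Wang and Serfling.

**Theorem 3.1 (Uniform rate).** *Let $d\ge4$. There are estimators $\widehat V_n$ and a constant $C=C(d,M)$ such that, for large $n$,*
$$\sup_{F\in\mathcal U}\ \mathbb P_F\Big(\sup_{0<p<1}|Q_F(\widehat V_n(p))-p|>Cr_n\Big)\le\frac1n .$$

**Proof.** *The pilot.* Let $F_n'$ be the empirical distribution of the first $\lfloor n/2\rfloor$ observations. Put $\kappa=C_2\sqrt{L/n}$, with $C_2\ge2$ large. Ellipsoids form a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give
$$\sup_S|F_n'(S)^{1/2}-F(S)^{1/2}|\le\kappa/3$$
with probability at least $1-n^{-2}$.

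Fix a countable $L^1$-dense subset of $\mathcal U$. Let $g$ be its first member that is within $2\kappa/3$ of $F_n'$ in this distance, or its first member if there is none. On the event above, $f$ and $g$ are $\kappa$-close. We condition on such a pilot sample. All sets used by the estimator depend on the pilot only through $g$, which takes countably many values, so the estimator is measurable.

From the remaining observations take an independent Poisson number with mean $n/4$. Except on an event of probability $e^{-cn}$, there are enough observations, and we obtain a Poisson process of intensity $nf/4$.

*A partition for a given level.* Put $\lambda_0=n^{-1-dM}$ and fix $\lambda\in[\lambda_0,2M]$. Let $\Delta_j=2^j\lambda$ for $-J\le j\le J'$. Here $2\kappa\le2^{-J}<4\kappa$, and $J'\ge0$ is the least integer with $\Delta_{J'}\ge M$. There are $O(L)$ indices.

Apply Lemma 3.1 to the pair $(\lambda,\lambda+\Delta_j)$, and for $j\le0$ also to $(\lambda-\Delta_j,\lambda)$. Enlarge the boxes, if necessary, to the common volume
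$$w_j=(\lambda+\Delta_j)\kappa^2/\Delta_j^2 .$$
Let $\mathcal B_j$ be their union. Their volumes sum to
$$U_j\le\frac{C}{\lambda+\Delta_j}\Big(\frac{(\lambda+\Delta_j)\kappa}{\Delta_j}\Big)^{2\gamma}. \tag{3.7}$$
Let $\mathcal X_j$ be the union of the exceptional sets in part (b) of the lemma, so that $|\mathcal X_j|\le Cw_j$. The function $\xi=\sum_j2\Delta_j\mathbf 1_{\mathcal X_j}$, used only in the analysis, satisfies
$$\int\xi\le C\kappa^2(2^J+L)\le C\kappa. \tag{3.8}$$

For each $x$, run through $j=J',J'-1,\dots,-J$, and stop as soon as one of these rules applies, taken in order:

1. If $x\in\mathcal B_j$, assign $x$ to $R_j$.
2. If $g(x)\ge\lambda+\Delta_j/2$, assign $x$ to $A^+$.
3. If $j\le0$ and $g(x)<\lambda-\Delta_j/2$, assign $x$ to $A^-$.

The points never assigned form a set $A^0$, and $|A^0|\le2/\lambda$.

If $x$ passes stage $j$ without being assigned, Lemma 3.1 shows that $f(x)\ge\lambda-\Delta_j$, and that $f(x)<\lambda+\Delta_j$ unless $x\in\mathcal X_j$. If rule 2 applies, then $f(x)\ge\lambda$. If rule 3 applies, then $f(x)<\lambda$ unless $x\in\mathcal X_j$.

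Put $a_j=(\lambda-2\Delta_j)_+$ and $b_j=\lambda+2\Delta_j$. By considering the dyadic interval that contains $f(x)-\lambda$, we obtain
$$\begin{aligned}
&f\ge\lambda &&\text{on }A^+,\\
&(f-\lambda)_+\le\xi &&\text{on }A^-,\\
&(f-\lambda)_+\le\Delta_{-J}+\xi &&\text{on }A^0,\\
&f\ge a_j,\quad (f-b_j)_+\le\xi &&\text{on }R_j .
\end{aligned}$$
With $A=A^+\cup\bigcup_jR_j$, these bounds and (3.8) give
$$E_F(\lambda)=F(A)-\lambda|A|+\sum_j\int_{R_j}(\lambda-f)_++O(\kappa). \tag{3.9}$$

*Estimation of the excess mass.* Estimate $F(A)$ by $4/n$ times the Poisson count in $A$. The error is at most $L/\sqrt n$, except with probability $Ce^{-cL^2}$. Estimate each integral in (3.9) by Lemma 3.2. That lemma applies because
$$w_j(b_j-a_j)^2/b_j\ge2\kappa^2\ge8L/n .$$
Call the resulting estimator $\widehat E(\lambda)$.

The quantities $\sigma_j$ of Lemma 3.2 satisfy $\sigma_j\le2\lambda\min(2^j,2^{j/2})$. Since $2\gamma<1$ for $d\ge4$, (3.7) gives
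$$\sum_j\sigma_jU_j\le C\kappa^{2\gamma}\Big(\sum_{j\le0}2^{j(1-2\gamma)}+\sum_{j>0}2^{-j/2}\Big)\le C\kappa^{2\gamma}. \tag{3.10}$$
Also $\sigma_j^2w_jU_j\le C\kappa^2$. Hence, except with probability $Ce^{-cL^2}$,
$$|\widehat E(\lambda)-E_F(\lambda)|\le\frac{C\kappa^{2\gamma}}L+CL^3n^{2\eta}\kappa\le Cr_n. \tag{3.11}$$
The last step uses $\frac12-2\eta>\frac25\ge\gamma$.

*Inversion.* Let $\Lambda$ consist of the numbers $\lambda_0(1+1/n)^i\le2M$, $i\ge0$. It has $O(nL)$ elements. Including the earlier exceptional events, (3.11) holds throughout $\Lambda$ with probability at least $1-1/n$. Define
$$\widehat Q(v)=\min\Big\{1,\ \min_{\lambda\in\Lambda}\big(\widehat E(\lambda)+\lambda v\big)\Big\},\qquad \widehat V_n(p)=\inf\{v\ge0:\widehat Q(v)\ge p\}.$$

Rounding any $\lambda\ge\lambda_0$ down to $\Lambda$ raises $E_F$ by at most $1/n$, since $\lambda|K_\lambda(f)|\le1$ and $E_F(M)=0$. For $\lambda<\lambda_0$, Markov's inequality gives
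$$1-E_F(\lambda)\le\lambda_0|n^MB|+M/n\le C/n .$$
So (1.2) and (3.11) yield $\sup_v|\widehat Q(v)-Q_F(v)|\le Cr_n$.

Finally, either $\widehat Q(\widehat V_n(p))=p$, or else $\widehat V_n(p)=0$ and $p\le\widehat Q(0)\le Cr_n$. The theorem follows in both cases. □

**Corollary 3.1 (Minimax rate and optimal bands).** *Let $d\ge4$ and $0<p_0\le p_1<1$. Then (1.3) holds. For large $n$ and every $F\in\mathcal U$, the band*
$$\widehat V_n(p-Cr_n)\le V_F(p)\le\widehat V_n(p+Cr_n),\qquad p_0\le p\le p_1,$$
*is correct and has width $O(r_n)$, with probability at least $1-1/n$. Conversely, fix $p$ and $\alpha<1/3$. Any interval for $V_F(p)$ with coverage at least $1-\alpha$ throughout $\mathcal U$ has maximal expected length at least a constant multiple of $r_n$.*

**Proof.** Markov's inequality gives $V_F(p)\le|B|(M/(1-p))^{dM}$ on $\mathcal U$. Being convex and nonnegative with $V_F(0+)=0$, the functions $V_F$ are therefore uniformly Lipschitz on $[0,(1+p_1)/2]$.

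On the event of Theorem 3.1, it follows that the band is correct and has width $O(r_n)$, and that $\sup_{p\le p_1}|\widehat V_n(p)-V_F(p)|=O(r_n)$. For the risk bound, truncate $\widehat V_n$ at the above bound for $V_F(p_1)$. The complementary event then contributes $O(1/n)$.

The lower bound in (1.3) follows from Theorem 2.1. For the last assertion, apply that theorem to the midpoint of the interval. For some $F$, the length exceeds $cr_n$ with probability at least $(1/3-\alpha)/2$. □

## 4. Complements

**The minimum volume convex set is not rate optimal.** Let $F$ be uniform on $B$, and let $r$ be the $(\lceil np\rceil+1)$th smallest norm in the sample. Then $\mathbb E|rB|=V_F(p)+O(1/n)$. Given $r$, the $\lceil np\rceil$ inner points are uniform in $rB$. Their convex hull misses an expected fraction at least $cn^{-\gamma}$ of this ball (see Bárány and Larman, 1988). Hence, for $d\ge4$, the curve (1.4) satisfies
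$$\mathbb EV_n(p)\le V_F(p)-cn^{-\gamma}.$$
Its risk exceeds the minimax risk by at least a constant multiple of $(\log n)^{(d-1)/(d+1)}$.

**Dimensions two and three.** Lemmas 3.1 and 3.2 hold for every $d\ge2$ and every small fixed $\eta>0$, with constants depending on $\eta$. For $d=2,3$, the sum $\sum_j\sigma_jU_j$ is $O(L\kappa)$ by (3.7). The same construction then gives the rate $n^{-1/2+\varepsilon}$ for any $\varepsilon>0$. Thus the loss of a power of $n$ begins exactly at $d=4$. We have not determined whether $n^{-1/2}$ itself is attainable when $d=3$.

**Log-concave distributions.** For $d\ge4$, the minimax risk over the log-concave members of $\mathcal U$ lies between constant multiples of $r_n/\log n$ and $r_n$. The gap comes from the weaker singularity $\theta|\theta|$ in Lemma 2.1. The exact logarithmic factor for this subclass remains open.

**Computation.** The estimator of Section 3 uses $M$ and a search over unimodal densities, and its constants are not explicit. It shows what accuracy is attainable, but it is not a practical algorithm. An efficient procedure with the same rate would be of interest.
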